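\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\reals{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\def\din{d_{\mathrm{in}}}
\def\dout{d_{\mathrm{out}}}
\newcommand{\yl}{y^{\mathrm{LDS}}}
\newcommand{\ys}{y^{\mathrm{SF}}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Representation Theorem\\ for Spectral State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the representation theorem of Agarwal, Suo, Chen and Hazan \cite{ASCH23}: a spectral state space model with $K$ filters reproduces any marginally stable symmetric linear dynamical system over $L$ steps, up to an error of order $e^{-\pi^2K/(4\log L)}$ times a power of $L$.

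Earlier proofs import a bound on the spectra of Hankel matrices that rests on Zolotarev numbers and elliptic functions. We use one observation instead: after a change of variable, the curve of geometric sequences is close to a polynomial curve of degree less than $K$. The resulting bound has the stated exponent, has $L^2$ in place of $L^3$, and is free of the hidden dimension when written with operator norms. The inequality printed in \cite{ASCH23} needs small corrections to be true, and we recover its corrected forms.
\end{abstract}

\section{Introduction}

A basic model for long-range dependence in sequences is the linear dynamical system (LDS)
\begin{equation}\label{eqn:LDS}
x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t+Du_t .
\end{equation}
If $A$ is symmetric, the response of the system to an impulse is a combination of geometric sequences $(1,\alpha,\alpha^2,\dots)$, one for each eigenvalue $\alpha$ of $A$. Eigenvalues near $\pm1$ give long memory, and then no short window of past inputs determines the output.

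\paragraph{Spectral filtering.}
Hazan, Singh and Zhang \cite{HSZ17} handle such systems with a fixed set of filters, the leading principal components of the curve
\[
\mu(\alpha)=(\alpha-1)\,(1,\alpha,\dots,\alpha^{L-1})^\top,\qquad 0\le\alpha\le1 .
\]
The spectral transform unit (STU) of \cite{ASCH23} turns these filters into a neural network layer. The main theorem of that paper says that a few filters suffice for every symmetric $A$ with $\|A\|\le1$.

\paragraph{Where is the difficulty?}
One has to show that \emph{every} $\mu(\alpha)$ is close to the span of the top $K$ filters. The known proof first shows that the average distance is small, by citing a theorem of Beckermann and Townsend \cite{BT17}. It then passes from the average to the maximum by a separate Lipschitz estimate.

\subsection{Our Contributions}

We obtain both steps from one approximation. Substitute
\[
\alpha=\frac{\tanh(s/2)}{\tanh(\ell/2)},\qquad 0\le s\le\ell=\log L .
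\]
As a function of $s$, the curve $\mu$ is analytic and bounded by an absolute constant within a fixed distance of $[0,\ell]$. It is therefore within about $e^{-2.6K/\ell}$ of a polynomial curve of degree less than $K$. That curve lies in a subspace of dimension at most $K$, so the top $K$ principal components have small average error. A polynomial of low degree that is small on average is small everywhere, so they also have small maximum error. Since $2.6>\pi^2/4$, the theorem follows.

\paragraph{Main advantages of this proof.}
It cites no eigenvalue bound. It uses only Cauchy's theorem and two textbook facts, whose short proofs are recalled in Section~\ref{sec:prelims}. It also reaches the exponent $\pi^2/4$ for the unsquared error, which the argument in \cite{ASCH23} does not do as written (Remark~\ref{rem:compare}).

\subsection{Related work}

\paragraph{Spectral filtering.}
The filters and the idea of projecting $\mu(\alpha)$ onto them come from \cite{HSZ17}. Extensions beyond positive semidefinite $A$ are due to \cite{HLS+18,ASCH23}. Our choice of model parameters, and the step from the projection error to the output error, follow \cite{HSZ17,ASCH23}. Later work that we know of quotes these approximation results \cite{SFDH25,GSFH26} or appeals directly to the Beckermann--Townsend theorem \cite{BBDH25}.

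\paragraph{Spectra of Hankel matrices and analytic kernels.}
Beckermann and Townsend \cite{BT17} treat all positive semidefinite Hankel matrices. Their special bound for the Hilbert matrix gives a better exponent than ours for large $L$, again through Zolotarev numbers. Webb \cite{Web25} extends the rational approach to analytic kernels. The closest precedent for our method is the work of Little and Reade \cite{LR84}, who bound the eigenvalues of an analytic kernel by truncating its Chebyshev series.

\paragraph{Polynomial approximation.}
The decay of the Chebyshev coefficients of an analytic function is Bernstein's theorem \cite[Chapter~8]{Tre13}. Exponential and hyperbolic substitutions are a standard remedy for endpoint singularities \cite{Ste93,AR14}. In model reduction, principal components of a parametrized family have been analyzed through polynomial approximation \cite{HT26}, and their pointwise error is studied in \cite{GN24}. None of these tools is new here. Our contribution is to combine them for the curve $\mu$, with constants good enough for the theorem.

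\section{Preliminaries}\label{sec:prelims}

Norms are Euclidean for vectors and operator norms for matrices, and logarithms are natural. Coordinates of $\reals^L$ are indexed by $0,\dots,L-1$. Inputs, states and outputs vanish at times $t\le0$.

\paragraph{Linear dynamical systems.}
Let $A\in\reals^{N\times N}$, $B\in\reals^{N\times\din}$, $C\in\reals^{\dout\times N}$ and $D\in\reals^{\dout\times\din}$. The output of \eqref{eqn:LDS} is
\begin{equation}\label{eqn:unroll}
\yl_t=Du_t+\sum_{i=0}^{t-1}CA^iBu_{t-i}.
\end{equation}

\paragraph{Spectral filters.}
Let $Z=\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha$. Its $(i,j)$ entry is $\int_0^1(1-\alpha)^2\alpha^{i+j}d\alpha=2/(n^3-n)$ with $n=i+j+2$, so $Z$ is the Hankel matrix of \cite{HSZ17,ASCH23}. It is positive definite, because $v^\top\mu(\alpha)$ is a nonzero polynomial for $v\ne0$. Let $\sigma_1\ge\dots\ge\sigma_L>0$ be its eigenvalues. The filters are corresponding orthonormal eigenvectors $\phi_1,\dots,\phi_L$. For $1\le K\le L$ put
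\[
Q=I-\sum_{k=1}^K\phi_k\phi_k^\top,\qquad \eps=\max_{0\le\alpha\le1}\|Q\mu(\alpha)\| .
\]
Summing a geometric series gives $\|\mu(\alpha)\|^2\le(1-\alpha)/(1+\alpha)$, so $\eps\le1$.

\paragraph{Optimality of principal components.}
For every subspace $V\subseteq\reals^L$ of dimension at most $K$,
\begin{equation}\label{eqn:pca}
\int_0^1\|Q\mu(\alpha)\|^2\,d\alpha\le\int_0^1\dist(\mu(\alpha),V)^2\,d\alpha .
\end{equation}
Indeed, the left side is $\sum_{k>K}\sigma_k$. The right side is $\sum_k\sigma_k(1-\|P\phi_k\|^2)$, where $P$ is the orthogonal projection onto $V$, and the numbers $\|P\phi_k\|^2$ lie in $[0,1]$ and sum to at most $K$.

\paragraph{Nikolskii's inequality.}
If $q:\reals\to\reals^L$ is a polynomial of degree less than $K$, and $\ell>0$, then
\begin{equation}\label{eqn:nik}
\max_{0\le s\le\ell}\|q(s)\|\le K\left(\frac1\ell\int_0^\ell\|q(s)\|^2\,ds\right)^{1/2}.
\end{equation}
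To see this, write $q=\sum_{k<K}q_k\sqrt{2k+1}\,P_k$, where $P_k$ is the Legendre polynomial rescaled to $[0,\ell]$. The mean square of $q$ is $\sum_k\|q_k\|^2$, and $|P_k|\le1$ on the interval \cite[Section~7.21]{Sze75}. Now apply Cauchy--Schwarz with $\sum_{k<K}(2k+1)=K^2$.

\section{Representation by the Spectral Transform Unit}

The STU of \cite{ASCH23} has parameters $M^u_1,M^u_2,M^u_3$ and $M^{\phi+}_k,M^{\phi-}_k$ for $k\le K$, all in $\reals^{\dout\times\din}$. From the features $U^\pm_{t,k}=\sum_{i=0}^{L-1}(\pm1)^i\phi_k(i)\,u_{t-i}$ it computes
\begin{equation}\label{eqn:STU}
\ys_t=\ys_{t-2}+\sum_{i=1}^3M^u_iu_{t+1-i}
+\sum_{k=1}^K\sigma_k^{1/4}\left(M^{\phi+}_kU^+_{t-2,k}+M^{\phi-}_kU^-_{t-2,k}\right).
\end{equation}
Throughout, we abbreviate
\[
E=\exp\left(-\frac{\pi^2}{4}\cdot\frac{K}{\log L}\right).
\]

\begin{theorem}\label{thm:main}
Let $A$ be symmetric with $\|A\|\le1$, let $B,C,D$ be arbitrary, and let $L\ge2$ and $1\le K\le L$. There are STU parameters such that, for every $a>0$, every input with $\|u_t\|\le a$ for all $t\le L$, and every $t\le L$,
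\[
\|\yl_t-\ys_t\|\le10^6\cdot\|B\|\cdot\|C\|\cdot L^2\cdot a\cdot E .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Theorem~3.1 of \cite{ASCH23} prints its conclusion as
\begin{equation}\label{eqn:printed}
\|\yl_t-\ys_t\|^2\le c\cdot\|B\|_\col\cdot\|C\|_\col\cdot L^3\cdot a\cdot E,\qquad c\le2\times10^6,
\end{equation}
where $\|\cdot\|_\col$ is the largest column norm. Read literally, this is false for two reasons, as an example in Appendix~\ref{sec:printed} shows.
\begin{itemize}
\item The two sides scale differently in $a$. The proof in \cite{ASCH23} ends with the same bound for the \emph{unsquared} error.
\item Column norms cannot give a bound independent of $N$. That proof takes an orthonormal eigenbasis $v_1,\dots,v_N$ of $A$, uses $\max_l\|B^\top v_l\|$ and $\max_l\|Cv_l\|$ as the column norms, and bounds the number of eigenvalues by $L$. It thus assumes $N\le L$.
\end{itemize}
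Also, the filters depend on $L$ and are defined only up to sign, so the parameters are chosen after the filters. This is so in the original proof as well, although the original statement quantifies over $L$ last. Theorem~\ref{thm:main} implies the statement that the original proof aims at, and also the squared form once its scaling is corrected.

\begin{corollary}\label{cor:printed}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The bound $\|\yl_t-\ys_t\|\le10^6\,\|B\|_\col\|C\|_\col\,L^3aE$ holds if $N\le L$ and the column norms are read as in the original proof. It also holds if $N\din\le L^2$ and they are read literally.
\item[(b)] The parameters can be chosen so that, in addition, $\|\yl_t-\ys_t\|^2\le10^6\,(\|B\|\|C\|a)^2L^3E$. In particular, \eqref{eqn:printed} holds with operator norms whenever $\|B\|\|C\|a\le1$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:compare}
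The argument in \cite{ASCH23} loses part of the exponent in two places. The Lipschitz estimate for its Lemma~C.2 bounds $(\mu(\alpha)^\top v)^2$ by $\sqrt{12\,v^\top Zv}$, whereas the lemma is stated and used without the square root. Its last step takes the square root of an eigenvalue tail without halving the exponent. Theorem~\ref{thm:main} shows that the claimed exponent is nevertheless correct.
\end{remark}

\section{Conclusion}

A few spectral filters suffice because, in the right variable, geometric sequences of length $L$ form a bounded analytic curve over an interval of length $\log L$. Polynomial approximation of that curve controls both the average and the maximum projection error. We chose the constants to keep the proof short, and we do not claim that the exponent or the power of $L$ is optimal.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put
\[
\ell=\log L,\qquad R=\coth(\ell/2)=1+\frac2{L-1},\qquad \alpha(s)=R\tanh(s/2).
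\]
Then $\alpha$ maps $[0,\ell]$ increasingly onto $[0,1]$. We need two lemmas, proved in Section~\ref{sec:lemmas}. The second is deduced from the first.

\begin{lemma}\label{lem:poly}
If $L\ge17$, there is a polynomial $p:\reals\to\reals^L$ of degree less than $K$ such that
\[
\|\mu(\alpha(s))-p(s)\|\le\eta:=100\,\ell\,e^{-2.6K/\ell}\qquad\text{for all } s\in[0,\ell].
\]
\end{lemma}

\begin{lemma}\label{lem:uniform}
For all $L\ge2$ and $1\le K\le L$ we have $\eps\le10^6\sqrt L\,E$.
\end{lemma}

Write $A=\sum_l\lambda_lv_lv_l^\top$ with orthonormal $v_l$. Let $\tau_l=1$ if $\lambda_l\ge0$ and $\tau_l=-1$ otherwise, and set $h_l=(1+|\lambda_l|)\,\mu(|\lambda_l|)$. Then $\lambda_l^{i+2}-\lambda_l^i=\tau_l^i\,h_l(i)$, so \eqref{eqn:unroll} gives, for $1\le t\le L$,
\begin{equation}\label{eqn:diff}
\yl_t-\yl_{t-2}=(CB+D)u_t+CABu_{t-1}-Du_{t-2}
+\sum_lCv_lv_l^\top B\sum_{i=0}^{L-1}\tau_l^i\,h_l(i)\,u_{t-2-i}.
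\end{equation}
Choose
\[
M^u_1=CB+D,\quad M^u_2=CAB,\quad M^u_3=-D,\quad
M^{\phi\pm}_k=\sigma_k^{-1/4}\sum_{l:\,\tau_l=\pm1}(\phi_k^\top h_l)\,Cv_lv_l^\top B .
\]
By \eqref{eqn:STU}, $\ys$ satisfies \eqref{eqn:diff} with $(I-Q)h_l$ in place of $h_l$. Hence the error $e_t=\yl_t-\ys_t$ satisfies
\[
e_t-e_{t-2}=C\sum_l\xi_lv_l,\qquad\text{where}\qquad
\xi_l=\sum_{i=0}^{L-1}\tau_l^i\,(Qh_l)(i)\,v_l^\top Bu_{t-2-i}.
\]
Since $\|Qh_l\|\le2\eps$, Cauchy--Schwarz and the orthonormality of the $v_l$ give
\[
\sum_l\xi_l^2\le4\eps^2\sum_{i=0}^{L-1}\sum_l\big(v_l^\top Bu_{t-2-i}\big)^2\le4\eps^2L\,\|B\|^2a^2 .
\]
So $\|e_t-e_{t-2}\|\le2\eps\sqrt L\,\|B\|\|C\|a$. As $e_t=0$ for $t\le2$, each $e_t$ is a sum of at most $L/2$ such increments, and
\[
\|e_t\|\le\eps\,L^{3/2}\,\|B\|\|C\|\,a .
\]
Lemma~\ref{lem:uniform} now gives the theorem. \qed

\subsection{Proofs of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
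We first bound the curve on the region $\Omega=\{s\in\mathbb C:\ \re s\ge-\frac32,\ |\im s|\le\frac32\}$. For $s\in\Omega$ let $w=e^{-s}$ and $z=\tanh(s/2)=(1-w)/(1+w)$. Since $\re w>0$, we have $|z|<1$ and
\[
\frac{|1-z|^2}{1-|z|^2}=\frac{|w|^2}{\re w}=\frac{e^{-\re s}}{\cos(\im s)}\le\frac{e^{3/2}}{\cos(3/2)}<64 .
\]
Now $R^{L-1}\le e^2$, and $\sum_{i<L}|z|^{2i}$ is at most both $1/(1-|z|^2)$ and $L$. Therefore
\[
\|\mu(Rz)\|\le e^2\big(|1-z|+(R-1)\big)\Big(\sum_{i<L}|z|^{2i}\Big)^{1/2}
\le e^2\Big(8+\frac{2\sqrt L}{L-1}\Big)\le9e^2 .
\]

The rest is Bernstein's argument. Substitute $s=\frac\ell2(1+\cos\theta)$ and let $\gamma=2.6/\ell$. If $|\im\theta|\le\gamma$, then $|\im\cos\theta|\le\sinh\gamma$ and $\re\cos\theta\ge-\cosh\gamma\ge-1-\sinh\gamma$. Because $\ell>2.8$ and $(\sinh x)/x$ increases for $x>0$,
\[
\tfrac\ell2\sinh\gamma\le1.4\sinh(2.6/2.8)<\tfrac32 ,
\]
and so $s\in\Omega$. Thus $G(\theta)=\mu(\alpha(s))$ is even, $2\pi$-periodic, analytic and bounded by $9e^2$ on the strip $|\im\theta|\le\gamma$. Expand $G(\theta)=\sum_{k\ge0}g_k\cos k\theta$ with $g_k\in\reals^L$. For $k\ge1$ we have $g_k=\frac1\pi\int_0^{2\pi}G(\theta)e^{\mathrm ik\theta}d\theta$, and moving the contour to $\im\theta=\gamma$ gives $\|g_k\|\le18e^2e^{-k\gamma}$.

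The partial sum $p=\sum_{k<K}g_k\cos k\theta$ is a polynomial of degree less than $K$ in $\cos\theta$, hence in $s$. Using $1/(1-e^{-\gamma})\le1+1/\gamma\le3\ell/4$, its error for real $\theta$ is at most
\[
\frac{18e^2\,e^{-K\gamma}}{1-e^{-\gamma}}\le13.5\,e^2\,\ell\,e^{-K\gamma}\le\eta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
If $K=L$ then $\eps=0$, and in every case $\eps\le1$. So assume $K<L$ and $10^6\sqrt L\,E<1$, and write $\kappa=K/\ell$. From $E<L^{-1/2}$ we get $\ell<5\kappa$. From $E<10^{-6}$ we get $(L-1)/\log L\ge\kappa>5.5$. This forces $L\ge17$, since $(L-1)/\log L$ is increasing and $15/\log16<5.5$.

Take $p$ and $\eta$ from Lemma~\ref{lem:poly}. The $K$ coefficients of $p$ span a subspace that is within $\eta$ of every $\mu(\alpha)$. By \eqref{eqn:pca}, $\int_0^1\|Q\mu(\alpha)\|^2d\alpha\le\eta^2$. Changing variables and using the triangle inequality in $L^2$, we obtain
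\[
\int_0^\ell\|Qp(s)\|^2\,\alpha'(s)\,ds\le(2\eta)^2 .
\]
On $[0,\ell]$ we have $\alpha'(s)\ge\alpha'(\ell)=1/\sinh\ell\ge2/L$, so $\int_0^\ell\|Qp(s)\|^2ds\le2L\eta^2$. Apply \eqref{eqn:nik} to the polynomial $Qp$. Since $L/\ell\ge4$,
\[
\eps\le\eta+\max_{0\le s\le\ell}\|Qp(s)\|\le\eta\Big(1+K\sqrt{2L/\ell}\Big)\le200\,K\sqrt{L\ell}\;e^{-2.6\kappa}.
\]
Finally, $K\sqrt\ell=\kappa\ell^{3/2}\le5^{3/2}\kappa^{5/2}$ and $2.6>\frac{\pi^2}4+\frac18$. The function $\kappa^{5/2}e^{-\kappa/8}$ is largest at $\kappa=20$, so
\[
\eps\le200\cdot5^{3/2}\,(20/e)^{5/2}\sqrt L\,E<10^6\sqrt L\,E . \qedhere
\]
\end{proof}

\section{The Printed Form of the Bound}\label{sec:printed}

This appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary \ref{cor:printed}]
(a) Bound each operator norm by the Frobenius norm. Then $\|B\|\|C\|$ is at most $N\|B\|_\col\|C\|_\col$ in the first reading, and at most $\sqrt{N\din}\,\|B\|_\col\|C\|_\col$ in the second. Under the stated conditions the factor is at most $L$.

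(b) Let $\beta=\|B\|\|C\|a$. Taking $M^u_1=D$, $M^u_3=-D$ and all other parameters zero gives $\ys_t=Du_t$, whose error is at most $L\beta$ by \eqref{eqn:unroll}. Use these parameters if $L\le10^6L^2E$, and those of Theorem~\ref{thm:main} otherwise. The error is then at most both $L\beta$ and $10^6L^2E\beta$, so its square is at most their product.
\end{proof}

\paragraph{Why \eqref{eqn:printed} needs correcting.}
Take $K=1$, $L=6$ and $\din=\dout=1$. Let $A=\lambda I_N$, $B=N^{-1/2}\mathbf 1$, $C=\mathbf 1^\top$ and $D=0$, where $\mathbf 1\in\reals^N$ is the all-ones vector. Then $\|B\|_\col=\|C\|_\col=1$. Use the input $u_1=a$, with $u_t=0$ for $t>1$, and consider the vector $(y_t-y_{t-2})_{t=4,5,6}\in\reals^3$.

For the LDS this vector is $a\sqrt N\,(\lambda^2-1)(\lambda,\lambda^2,\lambda^3)$. For the STU, whatever its parameters, it lies in the span $W$ of the two vectors $\big((\pm1)^i\phi_1(i)\big)_{i=1,2,3}$. The vectors $(\lambda^2-1)(\lambda,\lambda^2,\lambda^3)$ with $0<\lambda<1$ span $\reals^3$, so one of them has distance $\delta>0$ from $W$ in the maximum norm. For that $\lambda$, every STU has
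\[
\max_{t\le6}|\yl_t-\ys_t|\ge\tfrac12\,\delta\,a\sqrt N .
\]
Letting $a\to\infty$ refutes \eqref{eqn:printed}. Letting $N\to\infty$ refutes its unsquared version when $N$ is unrestricted.

\end{document}
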